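\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\let\eps=\varepsilon
\let\le=\leqslant
\let\ge=\geqslant
\def\X{\mathcal{X}}
\def\Span{\mathop{\mathrm{span}}\nolimits}
\def\lmax{\lambda_{\mathrm{max}}}
\def\lmin{\lambda_{\mathrm{min}}}

\begin{document}
\title{Alternating minimal energy method for positive definite systems: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dolgov and Savostyanov on the alternating minimal energy (AMEn) algorithm.
As in their theorem, the matrix is symmetric positive definite, local problems are solved exactly, and the ranks of the solution are not truncated.
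The exact formula for the progress of a sweep follows from one telescoping sum, and global convergence from another.
The proof needs no recursion over subproblems, no comparison with steepest descent, no Kantorovich inequality and no perturbation theory.
It applies whenever the residuals are approximated with a relative Euclidean error of at most $\eps<1$.
For $d$ dimensions and condition number $\kappa$, it shows that a sweep removes at least the fraction $(1-\eps^2)^{d-1}/((d-1)\kappa)$ of the squared energy error.
\end{abstract}

\section{Introduction}
This paper revisits the convergence theory of the \emph{alternating minimal energy} (AMEn) algorithm of Dolgov and Savostyanov~\cite{ds2,ds-sisc}.
The algorithm solves a $d$--dimensional linear system whose unknown is stored in the \emph{tensor train} (TT) format~\cite{osel}.
Like the alternating linear scheme~\cite{hrs}, it optimizes one core of the train at a time.
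After each update it enlarges this core by the leading core of an approximate residual.

For symmetric positive definite systems, the main theorem of~\cite[Thm.~2]{ds2} gives an exact formula for the progress of a sweep and asserts convergence from any initial guess, provided that the residuals are accurate enough.
Its proof first treats two dimensions, with the help of an auxiliary Galerkin correction.
An induction over reduced systems then gives the formula.
To deduce convergence, each reduced system is compared with an inexact steepest descent step, which is estimated by the perturbation theorem~\cite[Thm.~1]{ds1}, the Kantorovich inequality, and bounds for the spectra of the reduced matrices.
The journal article~\cite{ds-sisc} also relies on steepest descent, and we know of no earlier proof that avoids it.
Our comparisons and equation numbers refer to the preprint~\cite{ds2}.

We prove convergence by a different observation.
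At each stage of a sweep the algorithm sees a projection of the residual.
At the first core this projection is the whole residual, and after the last update it is zero.
The enrichment carries it from one core to the next, up to the approximation error.
Hence the updates must remove it, and they cannot do so without lowering the energy.
This argument and the derivation of the exact formula take a few lines each.
Their tools are the Pythagorean theorem and the triangle and Cauchy--Schwarz inequalities.
The resulting bound contains the condition number to the first power, whereas the estimates of~\cite{ds2} lead to the power $d-1$.

Several ingredients have been used before.
An energy--orthogonal splitting of the error drives the induction step in~\cite{ds2}, and our derivation of the formula is a scalar form of that idea.
Shi~\cite[Sec.~4]{shi} sums the errors of nested Galerkin projections to analyse a different, single--sweep TT solver.
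Bounding the gradient by the steps made during a cycle is a standard device for block coordinate descent, see Beck and Tetruashvili~\cite{bt}.
There the blocks together span the whole space.
The local subspaces of a tensor train generally do not, and our point is that the enrichment makes up for this.
Finally, it is known that steepest descent tolerates any direction at an acute angle to the residual; see~\cite[Sec.~2.1]{ds-dmrg}, where this is credited to Munthe-Kaas.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:amen} describes the algorithm and proves the theorem.
For completeness, it ends by recovering the steepest descent estimates that accompany the theorem in~\cite{ds2}.

\section{Notations and definitions}\label{sec:def}
Let $d\ge2$, and let $A$ be a real symmetric or complex Hermitian positive definite matrix of order $n_1\cdots n_d$.
Its extreme eigenvalues are $\lmin$ and $\lmax$, and $\kappa=\lmax/\lmin$.
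We write $\|v\|$ for the Euclidean norm and $\|v\|_A^2=(v,v)_A=(v,Av)$.
Expansion in eigenvectors gives
\begin{equation}\label{eq:norms}
 \lmin\|v\|_A^2\le\|Av\|^2\le\lmax\|v\|_A^2.
\end{equation}
The system $Ax=y$ has the solution $x_\star$, and the \emph{energy} of a vector $v$ is $J(v)=\|x_\star-v\|_A^2$.
The minimizer $w$ of $J$ over a linear subspace $W$ is the $A$--orthogonal projection of $x_\star$ onto $W$.
Thus
\begin{equation}\label{eq:pyth}
 y-Aw\perp W,\qquad J(v)-J(w)=\|v-w\|_A^2\quad\text{for all } v\in W.
\end{equation}

A \emph{core} $X^{(k)}$ is a family of $r_{k-1}\times r_k$ matrices $X^{(k)}(i_k)$, $i_k=1,\ldots,n_k$, where $r_0=r_d=1$.
The \emph{tensor train} $\tau(X^{(1)},\ldots,X^{(d)})$ is the vector with entries $X^{(1)}(i_1)\cdots X^{(d)}(i_d)$.
In the same way, $\tau(X^{(k)},\ldots,X^{(d)})$ is a vector of length $r_{k-1}n_k\cdots n_d$.
We also regard $X^{(k)}$ as one matrix of size $r_{k-1}n_k\times r_k$, and define the \emph{frame matrices} by
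\begin{equation}\label{eq:frame}
 \X_{<1}=I,\qquad \X_{<k+1}=\X_{<k}\,\bigl(X^{(k)}\otimes I_{n_{k+1}\cdots n_d}\bigr).
\end{equation}
Multiplication by $\X_{<k}$ attaches the first $k-1$ cores to a train,
\[
 \X_{<k}\,\tau(S^{(k)},\ldots,S^{(d)})=\tau(X^{(1)},\ldots,X^{(k-1)},S^{(k)},\ldots,S^{(d)}).
\]
If these $k-1$ cores have orthonormal columns, so does $\X_{<k}$.

\section{Alternating minimal energy method}\label{sec:amen}
\subsection{AMEn and nested subspaces}
Alg.~\ref{alg:amen} is~\cite[Alg.~1]{ds2} with the orthogonalization written out.
The last core is not enriched, since it has no right neighbor.

\begin{algorithm}[ht]
 \caption{One sweep of AMEn~\cite{ds2}}\label{alg:amen}
 \begin{algorithmic}[1]
  \REQUIRE $A$, $y$, and an initial vector $u_0=t=\tau(T^{(1)},\ldots,T^{(d)})$
  \FOR{$k=1,\ldots,d$}
   \STATE Choose $U^{(k)}$ to minimize $J(u_k)$, where \\
          $u_k=\tau(X^{(1)},\ldots,X^{(k-1)},U^{(k)},T^{(k+1)},\ldots,T^{(d)})$
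   \IF{$k<d$}
    \STATE Approximate the reduced residual, $\X_{<k}^*(y-Au_k)\approx\tau(Z_k^{(k)},\ldots,Z_k^{(d)})$
    \STATE Factor $[\,U^{(k)}\;\;Z_k^{(k)}\,]=X^{(k)}\,[\,R_u\;\;R_z\,]$, where $X^{(k)}$ has orthonormal columns
    \STATE Replace each matrix $T^{(k+1)}(i_{k+1})$ by $R_uT^{(k+1)}(i_{k+1})$
   \ENDIF
  \ENDFOR
  \RETURN $x=u_d$
 \end{algorithmic}
\end{algorithm}

We keep all vectors in the original space.
Let $V_k=\Span\X_{<k}$, and let $P_k=\X_{<k}\X_{<k}^*$ be the Euclidean orthogonal projector onto $V_k$.
The two vectors in line~4 correspond to
\[
 z_k=P_k(y-Au_k),\qquad \tilde z_k=\X_{<k}\,\tau(Z_k^{(k)},\ldots,Z_k^{(d)}).
\]
We use the definition of $z_k$ for $k=d$ as well.
Since $\X_{<k}$ is an isometry, line~4 has \emph{relative accuracy} $\eps$ precisely when
\begin{equation}\label{eq:eps}
 \|z_k-\tilde z_k\|\le\eps\|z_k\|,\qquad k=1,\ldots,d-1.
\end{equation}

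Only three properties of the algorithm will be used.
\begin{enumerate}
 \item[(a)] $V_1$ is the whole space, and $V_1\supset V_2\supset\ldots\supset V_d$.
 \item[(b)] $u_k$ minimizes $J$ over a subspace of $V_k$ which contains $u_{k-1}$. For $k=d$ this subspace is $V_d$.
 \item[(c)] For $k<d$, both $u_k$ and $\tilde z_k$ belong to $V_{k+1}$.
\end{enumerate}
Property~(a) is read from~\eqref{eq:frame}.
Property~(b) holds because $\tau$ is linear in each core, and lines 5--6 change only the representation of the current vector.
For~(c), line~5 shows that both vectors can be written as trains starting with $X^{(1)},\ldots,X^{(k)}$.

Let $x_k$ be the minimizer of $J$ over $V_k$, so that $x_1=x_\star$ and $x_d=u_d=x$.
For $k=1,\ldots,d-1$ put
\begin{equation}\label{eq:muomega}
 \mu_k=\frac{\|x_k-u_k\|_A}{\|x_k-u_{k-1}\|_A},\qquad
 \omega_k=\frac{\|x_k-x_{k+1}\|_A}{\|x_k-u_k\|_A}.
\end{equation}
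Properties (a)--(c) give $J(x_k)\le J(x_{k+1})\le J(u_k)\le J(u_{k-1})$.
By~\eqref{eq:pyth} with $W=V_k$, neither numerator exceeds its denominator.
With the convention $0/0=0$ we therefore have $\mu_k,\omega_k\in[0,1]$.

\begin{remark}
These are the coefficients of~\cite[Eq.~(15)]{ds2}.
They are defined there for the reduced system with the matrix $A_k=\X_{<k}^*A\X_{<k}$ and the right--hand side $\X_{<k}^*y$.
The map $\X_{<k}$ takes the $A_k$--norm to the $A$--norm.
It takes the solution, the initial guess and the updated vector of that system to $x_k$, $u_{k-1}$ and $u_k$, which identifies $\mu_k$.
Let $c_k=x_k-u_k$, and let $\Pi$ be the $A$--orthogonal projector onto $V_{k+1}$.
Since $\Pi x_k=x_{k+1}$ and $\Pi u_k=u_k$, we have $x_k-x_{k+1}=(I-\Pi)c_k$, that is,
\[
 \omega_k^2=1-\frac{(c_k,\Pi c_k)_A}{\|c_k\|_A^2}.
\]
This is the projector formula stated and used in~\cite{ds2}.
(In the ratio of errors displayed next to it there, the remaining reduced system must be understood as solved exactly.)
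\end{remark}

\subsection{AMEn in any dimension}
The following is~\cite[Thm.~2]{ds2}, with an explicit accuracy threshold and an explicit contraction factor added.

\begin{theorem}\label{thm:amen}
Let $A$ be symmetric (Hermitian) positive definite and $t\ne x_\star$.
For any choice of the approximations in line~4, Alg.~\ref{alg:amen} satisfies
\begin{equation}\label{eq:rate}
 \frac{\|x_\star-x\|_A^2}{\|x_\star-t\|_A^2}
 =\sum_{k=1}^{d-1}\omega_k^2\prod_{j=1}^{k-1}(1-\omega_j^2)\prod_{j=1}^{k}\mu_j^2=:\phi_d^2.
\end{equation}
If~\eqref{eq:eps} holds with $0\le\eps<1$, then
\begin{equation}\label{eq:bound}
 \phi_d^2\le\mu_1^2\,q\le q,\qquad q=1-\frac{(1-\eps^2)^{d-1}}{(d-1)\,\kappa}<1.
\end{equation}
Consequently, $m$ sweeps with this accuracy leave an energy of at most $q^mJ(t)$, and the iterates converge to $x_\star$ from every initial guess.
\end{theorem}

\begin{proof}
\emph{The formula.}
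Put $g_k=J(u_{k-1})-J(x_k)$, so that $g_1=J(t)$.
By~\eqref{eq:pyth} with $W=V_k$, the definitions~\eqref{eq:muomega} read
\[
 J(u_k)-J(x_k)=\mu_k^2g_k,\qquad J(x_{k+1})-J(x_k)=\omega_k^2\mu_k^2g_k.
\]
Subtraction gives $g_{k+1}=(1-\omega_k^2)\mu_k^2g_k$, whence $g_k=J(t)\prod_{j<k}(1-\omega_j^2)\mu_j^2$.
Summing the second equation over $k<d$, with $J(x_1)=0$ and $x_d=x$, we get $J(x)=\sum_{k<d}\omega_k^2\mu_k^2g_k$.
This is~\eqref{eq:rate}.

\emph{The bound.}
Put $\theta=\sqrt{1-\eps^2}$.
By~(c) and~\eqref{eq:eps}, the distance from $z_k$ to $V_{k+1}$ is at most $\eps\|z_k\|$, so $\|P_{k+1}z_k\|\ge\theta\|z_k\|$.
By~(a), $P_{k+1}z_k=z_{k+1}+P_{k+1}A(u_{k+1}-u_k)$.
Therefore
\begin{equation}\label{eq:step}
 \theta\|z_k\|-\|z_{k+1}\|\le\|A(u_{k+1}-u_k)\|,\qquad k=1,\ldots,d-1.
\end{equation}
Multiply~\eqref{eq:step} by $\theta^{d-1-k}\le1$ and sum over $k$.
The left side telescopes, and $z_d=0$ by~(b) and~\eqref{eq:pyth}.
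Hence
\[
 \theta^{d-1}\|z_1\|\le\sum_{k=1}^{d-1}\|A(u_{k+1}-u_k)\|.
\]
Here $z_1=A(x_\star-u_1)$.
Squaring, and using~\eqref{eq:norms} and the Cauchy--Schwarz inequality, we obtain
\[
 \theta^{2(d-1)}J(u_1)\le(d-1)\,\kappa\sum_{k=1}^{d-1}\|u_{k+1}-u_k\|_A^2
 =(d-1)\,\kappa\,\bigl(J(u_1)-J(x)\bigr),
\]
because $\|u_{k+1}-u_k\|_A^2=J(u_k)-J(u_{k+1})$ by~(b) and~\eqref{eq:pyth}.
Thus $J(x)\le qJ(u_1)=q\mu_1^2J(t)$, which is~\eqref{eq:bound}.
The number $q$ depends neither on $t$ nor on its ranks, so the bound applies to every sweep.
\end{proof}

\subsection{AMEn and steepest descent}
The proof of the theorem is complete.
The discussion following it in~\cite{ds2} also compares each $\omega_k$ with the progress of steepest descent.
We did not need that comparison, but it too has a short derivation.

\begin{remark}\label{rem:sd}
Fix $k<d$ with $c_k=x_k-u_k\ne0$; otherwise $\omega_k=0$.
The progress of an exact line search for the reduced problem, from $u_k$ along $s\in V_k$, is
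\[
 \omega_s=\min_h\frac{\|c_k-hs\|_A}{\|c_k\|_A}.
\]
Let $a_k$ and $b_k$ be the extreme values of the Rayleigh quotient of $A$ on $V_k$, that is, the extreme eigenvalues of $A_k$.
Put $\eta_k=\|z_k-\tilde z_k\|_A/\|z_k\|_A$, which is at most $\eps\sqrt\kappa$ under~\eqref{eq:eps}.
Then
\begin{equation}\label{eq:sd}
 \omega_k\le\omega_{\tilde z_k}\le\omega_{z_k}+\eta_k\sqrt{1-\omega_{z_k}^2},
 \qquad
 \omega_{z_k}\le\Omega_k:=\frac{b_k-a_k}{b_k+a_k}.
\end{equation}

The first inequality holds because $u_k+h\tilde z_k\in V_{k+1}$, and $x_{k+1}$ is the point of $V_{k+1}$ nearest to $x_k$ in the $A$--norm.
For the second, take the step $h$ that is optimal for $z_k$.
By Pythagoras $\|hz_k\|_A^2=(1-\omega_{z_k}^2)\|c_k\|_A^2$, and the triangle inequality gives
\[
 \|c_k-h\tilde z_k\|_A\le\|c_k-hz_k\|_A+\eta_k\|hz_k\|_A.
\]
For the third, let $B$ be the restriction of $P_kA$ to $V_k$.
It is self--adjoint, $(v,Bv)=\|v\|_A^2$, and its spectrum lies in $[a_k,b_k]$.
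By~\eqref{eq:pyth} we have $z_k=Bc_k$, and in particular $z_k\ne0$.
With the classical Richardson step $h=2/(a_k+b_k)$, the operator $I-hB$ multiplies each eigencomponent of $c_k$ by a number of modulus at most $\Omega_k$.
This proves~\eqref{eq:sd}.
Finally, the intervals $[a_k,b_k]$ are nested by~(a), so $\Omega_{d-1}\le\ldots\le\Omega_1=(\kappa-1)/(\kappa+1)$.
\end{remark}

\begin{remark}
Replacing every $\mu_j$ by $1$ in~\eqref{eq:rate} gives $1-\phi_d^2\ge\prod_{k<d}(1-\omega_k^2)$.
For exact residuals, the estimates of~\cite{ds2} and the bound~\eqref{eq:bound} thus give, respectively,
\[
 1-\phi_d^2\ge\left(\frac{4\kappa}{(\kappa+1)^2}\right)^{d-1}
 \qquad\text{and}\qquad
 1-\phi_d^2\ge\frac{1}{(d-1)\,\kappa}.
\]
The former is at least as good when $d=2$ or when $\kappa$ is close to $1$.
The latter is better whenever $d\ge3$ and $\kappa\ge32$, since then $\kappa^{d-2}\ge4^{d-1}(d-1)$.
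For inexact residuals with $\eps^2\le1/d$ we have $(1-\eps^2)^{d-1}\ge1/e$, so the latter bound loses at most a factor $e$.
In that case $\lceil 2e(d-1)\kappa\ln(1/\delta)\rceil$ sweeps reduce the $A$--norm of the error by any given factor $\delta\in(0,1)$.
For a fixed $\eps>0$ the guaranteed gain $1-q$ still decays exponentially in $d$, but with a base independent of $\kappa$.
\end{remark}

\section{Conclusion}
The convergence theorem for AMEn follows from three facts: the subspaces of a sweep are nested, the updates are energy projections, and each subspace retains the preceding iterate and approximate residual.
Summing the increments of the minimal energy along these subspaces gives the exact rate.
Summing the decrements of the projected residual gives a uniform contraction for every relative accuracy $\eps<1$.

Like the original theorem, the result concerns symmetric positive definite systems, exact local solves and untruncated iterates.
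It bounds the number of sweeps, not the growth of the ranks or the total cost.
The nonsymmetric systems also studied in~\cite{ds2} lie outside this argument, since~\eqref{eq:pyth} is not available for them.

\end{document}
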